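# Exact recovery of the entropy production from its hitting-time estimator in Gibbs measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the error of the hitting-time and waiting-time estimators of the entropy production can be removed. For Gibbs measures with a Hölder potential on a finite full shift, the infinite sequence of values of the hitting-time estimator almost surely determines the entropy production at every finite time exactly, by a rule that does not depend on the measure. This fails for waiting times: for irreversible Markov chains with positive transition probabilities, every rule makes an error of order at least $\log n$ infinitely often. We also show that, for a generic Hölder potential, the return times almost surely determine the forward trajectory itself.

Keywords: entropy production, Gibbs measures, return times, Poisson approximation, tail σ-field

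## 1. Introduction

The entropy production of a trajectory up to time $n$ compares the probability of its first $n$ symbols with that of the same symbols read backwards [11]. When the source is unknown, these probabilities can be estimated by the times one has to wait for the two words, in the spirit of Wyner and Ziv [16] and Ornstein and Weiss [13].

Chazottes and Redig [5] built two estimators in this way. The hitting-time estimator searches for the words in the trajectory itself, and the waiting-time estimator searches in an independent one. For Gibbs measures they proved that both have error $O(\log n)$ almost surely. Earlier approximations of this kind for the individual times are due to Kontoyiannis [10]. Maldonado [12] obtained fluctuation bounds for both estimators at each finite $n$. More recently, consistency was proved under decoupling assumptions in [7], and full large deviation principles for return and waiting times were obtained in [8].

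These works treat the error as a noise to be bounded, and in them return and waiting times behave alike apart from the effect of very short returns. Here we ask whether the noise can be filtered out. Suppose that one is given the values of an estimator for all $n$, but neither the source nor any symbol of the trajectory. How well can one compute the true entropy production?

The answer is different for the two estimators. For the hitting-time estimator and any Hölder potential, the error $O(\log n)$ can be reduced to zero (theorem 4.1). For waiting times, the order $\log n$ cannot be improved by any rule, already for irreversible Markov chains (theorem 4.3). We also prove that the return times generically determine the forward trajectory, and that among Hölder Gibbs measures they obey a zero–one law only for the uniform one (theorem 4.2). To our knowledge these questions have not been considered before.

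The mechanism is easiest to see for a Bernoulli measure $\mu$. Let $\tau_n$ be the return time of $\omega_1\cdots\omega_n$. The equality $\tau_j=\tau_{j-1}$ is a coin toss with success probability $\mu(\omega_j)$, so it is one noisy observation of $\omega_j$. But $\omega_{\tau_n+k}=\omega_k$ for all $n\ge k$. The return times therefore point to infinitely many places where the same symbol can be observed again. We will show that, almost surely,

$$\mu(\omega_k)=\lim_{N\to\infty}\frac1N\#\{n\le N:\ \tau_{\tau_n+k}=\tau_{\tau_n+k-1}\}.\tag{1}$$

The general case has two further difficulties. Each copy of the initial word comes with a different past, which affects the observation. Moreover, the estimator reveals only the ratio of two times.

Our main tool is a total variation approximation of hitting times that holds jointly in the word length. It is modelled on the exponential laws of [1, 2, 6, 15] and proved by the Chen–Stein method [3]. The marked Poisson picture behind it is familiar from the theory of rare events, see for instance [9, 17].

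Section 2 contains the setting, an inversion formula and the Poisson approximation. Section 3 introduces the estimators. The main results are stated and proved in section 4.

## 2. Setting and preliminaries

### 2.1. Gibbs measures

Let $A$ be a finite alphabet with at least two symbols, $\Omega=A^{\mathbb Z}$ and $(\sigma\omega)_j=\omega_{j+1}$. We write $x_i^j=x_i\cdots x_j$ for $i\le j$, and $x_n^1=x_n\cdots x_1$. For a word $a$ we put $[a]=\{\omega:\omega_1^{|a|}=a\}$ and $\mu(a)=\mu([a])$. The σ-field generated by the coordinates in $I$ is $\mathcal F_I$, and $\mathcal F_T:=\mathcal F_{[1,T]}$.

Throughout, $\mu$ is the invariant Gibbs measure of a Hölder potential. Its time reversal, given by $\bar\mu(x_1^n)=\mu(x_n^1)$, is a measure of the same kind. We use three standard properties [4, 14]. There are $K,\kappa>0$ and $\theta\in(0,1)$ such that, for both $\mu$ and $\bar\mu$ and all possibly empty words $a,b,c$,

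$$e^{-\kappa|b|}\le\frac{\mu(ab)}{\mu(a)}\le\theta^{|b|},\tag{2}$$

$$\left|\log\frac{\mu(abc)\,\mu(b)}{\mu(ab)\,\mu(bc)}\right|\le K\theta^{|b|},\tag{3}$$

and, for $j\ge0$, $E\in\mathcal F_{(-\infty,0]}$ and $F\in\mathcal F_{(j,\infty)}$,

$$|\mu(E\cap F)-\mu(E)\mu(F)|\le K\theta^j\mu(E)\mu(F).\tag{4}$$

The first two follow by choosing a normalized one-sided Hölder potential. The third is exponential ψ-mixing.

For $i\le j$, the conditional probability of $x_{i+1}^j$ given the past is

$$G_{i,j}(x)=\lim_{l\to\infty}\mu(x_{-l}^j)/\mu(x_{-l}^i).$$

By (3) the limit is uniform, so $G_{i,j}$ is continuous. We define $\bar G_{i,j}$ from $\bar\mu$ in the same way. Also by (3), for every $\omega$ the measures $\mu(\cdot\mid[\omega_1^n])$ converge weakly to a measure $\nu_\omega$. On $\mathcal F_{(-\infty,m]}$, the density of $\nu_\omega$ with respect to $\mu(\cdot\mid[\omega_1^m])$ lies between $e^{-K\theta^m}$ and $e^{K\theta^m}$.

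We write $\varepsilon_n$ for any quantity bounded by $C\exp(-n^c)$. Here and below, $C,c>0$ depend only on $\mu$ and on parameters declared fixed.

### 2.2. Entropy production

The entropy production up to time $n$ is

$$\dot{\mathbf S}_n(\omega)=\log\frac{\mu(\omega_1^n)}{\bar\mu(\omega_1^n)}.$$

Almost surely $\dot{\mathbf S}_n/n$ converges to the mean entropy production $\mathscr H\ge0$, which vanishes exactly when $\mu=\bar\mu$ [5].

The quantities that we will be able to observe are

$$J_\omega(i,k,m)=\int\bar G_{i,k}\,(1-\bar G_{k,m})\,(G_{i,m}^{-1}-1)\,d\nu_\omega,\qquad i\le k<m.$$

They determine the entropy production.

**Proposition 2.1.** *For every $\omega$ and every $k\ge1$,*

$$\mu(\omega_1^k)=\lim_{m\to\infty}\frac{J_\omega(k,k,m)}{J_\omega(0,0,m)},\qquad\bar\mu(\omega_1^k)=\lim_{m\to\infty}\frac{J_\omega(-m,k,m)}{J_\omega(0,0,m)}.$$

**Proof.** Fix $k\ge0$. If $f\ge0$ is $\mathcal F_{(-\infty,k]}$-measurable, then

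$$\int_{[\omega_1^m]}f\,G_{k,m}^{-1}\,d\mu=\int_{[\omega_1^k]}f\,d\mu.$$

We have $G_{i,m}=G_{i,k}G_{k,m}$, and both $G_{i,m}$ and $\bar G_{k,m}$ are at most $\theta^{m-k}$. Comparing $\nu_\omega$ with $\mu(\cdot\mid[\omega_1^m])$ therefore gives

$$\mu(\omega_1^m)\,J_\omega(i,k,m)=(1+o(1))\int_{[\omega_1^k]}\frac{\bar G_{i,k}}{G_{i,k}}\,d\mu$$

as $m\to\infty$, uniformly in $i\le k$. For $i=k$ the integral is $\mu(\omega_1^k)$, which is $1$ when $k=0$. For $i=-m$, conditioning on $\mathcal F_{(-\infty,-m]}$ shows that it equals

$$\int\sum_{u\in A^m}\bar G_{-m,k}\big(x_{-\infty}^{-m}\,u\,\omega_1^k\big)\,d\mu(x).$$

For every $x$, the sum is the limit as $l\to\infty$ of the $\bar\mu$-probability of $[\omega_1^k]$ given the symbols $x_{-l}^{-m}$. By (4) it equals $(1+O(\theta^m))\bar\mu(\omega_1^k)$. □

### 2.3. Poisson approximation

We use the following form of [3, theorem 2].

**Proposition 2.2.** ([3]) *Let $(E_\alpha)$ be a finite family of events with probabilities $\pi_\alpha$, and let $\sim$ be a reflexive symmetric relation on the indices. Put*

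$$\Sigma_1=\sum_{\alpha\sim\alpha'}\pi_\alpha\pi_{\alpha'},\qquad\Sigma_2=\sum_{\alpha\sim\alpha',\,\alpha\ne\alpha'}P(E_\alpha\cap E_{\alpha'}),$$

$$\Sigma_3=\sum_\alpha\mathbb E\,\big|P(E_\alpha\mid\mathbf 1_{E_{\alpha'}},\ \alpha'\not\sim\alpha)-\pi_\alpha\big|.$$

*Then $(\mathbf 1_{E_\alpha})$ is within $4(\Sigma_1+\Sigma_2+\Sigma_3)$ in total variation of a family of independent Poisson variables with means $\pi_\alpha$.*

The hitting time of a word $a$ is $\tau_a(y)=\inf\{s\ge1:\sigma^sy\in[a]\}$. Fix an integer $\ell\ge0$. For $x,y\in\Omega$ let

$$V_L(x,y)=\big(s,\ \tau_{x_L^1}(y),\ y_{s+1-\ell}^{s}\big),\qquad s=\tau_{x_1^L}(y).$$

The last entry consists of the $\ell$ symbols preceding the first copy of $x_1^L$. It is absent if $\ell=0$.

We compare $V_L$ with the following *model*. Take independent Poisson processes $\Pi$ and $\bar\Pi$ on $(0,\infty)\times\Omega$, with intensities $ds\otimes\mu$ and $ds\otimes\bar\mu$. Let $(X_L,Z_L)$ and $(\bar X_L,\bar Z_L)$ be their first points with mark in $[x_1^L]$, and set

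$$\hat V_L=\big(\lceil X_L\rceil,\ \lceil\bar X_L\rceil-L,\ (Z_L)_{1-\ell}^0\big).$$

Probabilities and expectations in the model are denoted by $\mathbb P_x$ and $\mathbb E_x$. A hat indicates the model version of a function of the $V_L$. Such functions are extended arbitrarily to non-positive times.

Put $p_L=\mu(x_1^L)$ and $\bar p_L=\bar\mu(x_1^L)$. Then $X_L$ is exponential with rate $p_L$, and $Z_L$ has law $\mu(\cdot\mid[x_1^L])$. The sequence $(X_L)$ is a Markov chain: it stays put with probability $p_{L+1}/p_L$, and otherwise jumps by an independent exponential of rate $p_{L+1}$. For $L<L'$, the time $X_L$ is the minimum of $X_{L'}$ and an independent exponential of rate $p_L-p_{L'}$. Hence

$$\mathbb P_x\{X_{L'}>\rho X_L\}=\frac{\lambda}{\lambda+\rho}\quad(\rho\ge1),\qquad\lambda=\frac{p_L}{p_{L'}}-1.\tag{5}$$

In particular, apart from its atom at $0$, the law of $\log(X_{L'}/X_L)$ has a density bounded by $1/4$. The same facts hold for $(\bar X_L)$.

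Call a word of length $L$ *good* if the subwords of length $\lceil\sqrt L\rceil$, taken at all positions of the word and of its reversal, are pairwise distinct. A coincidence between two given such subwords forces at least $\lfloor\sqrt L/2\rfloor$ symbols to repeat earlier ones. By (2) and a union bound,

$$\mu\{\omega_1^L\text{ is not good for some }L\ge n\}\le\varepsilon_n.\tag{6}$$

**Proposition 2.3.** *Let $n\le M\le\infty$, and suppose that $x_1^L$ is good for every integer $L\in[n,M]$. Let $B\in\mathcal F_{(-\infty,0]}$ have positive measure. Then the law of $(V_L(x,\cdot))_{n\le L\le M}$ under $\mu(\cdot\mid B)$ is within $\varepsilon_n$ in total variation of the law of $(\hat V_L)_{n\le L\le M}$ under $\mathbb P_x$. The bound is uniform in $M$, $x$ and $B$.*

**Proof.** We may take $n$ large. We may also take $M$ finite, since the distance for $M=\infty$ is the supremum of the distances for finite $M$.

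By (2) and (4), all the hitting times exceed $n+\ell$ with probability $1-\varepsilon_n$, under both $\mu$ and $\mu(\cdot\mid B)$. On that event $(V_L)$ agrees with an $\mathcal F_{(n,\infty)}$-measurable variable. So, by (4), we may assume $B=\Omega$.

Put $C_L=[x_1^L]\setminus[x_1^{L+1}]$ for $L<M$, and $C_M=[x_1^M]$. For $n\le L\le M$ and $u\in A^\ell$, consider the forward and backward events

$$\{y:\sigma^sy\in C_L,\ y_{s+1-\ell}^s=u\},\qquad1\le s\le\lceil L/p_L\rceil,$$

$$\{y:(y_{s+1-j})_{j\in\mathbb Z}\in C_L\},\qquad1\le s\le\lceil L/\bar p_L\rceil.$$

These are the events $E_\alpha$. We call $s$ the position and $L$ the level of $\alpha$. Each event depends only on the coordinates in $[s-2L,s+2L]$, and the probabilities at level $L$ add up to at most $2(L+1)$. Declare $\alpha\sim\alpha'$ when $|s-s'|\le5\max(L,L')$. Then

$$\Sigma_1\le C\sum_{n\le L\le L'}LL'\theta^{L'}\le\varepsilon_n.$$

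The events with $\alpha'\not\sim\alpha$ depend on coordinates separated from those of $E_\alpha$ by gaps of at least $L$ sites. Applying (4) across the left gap, the right gap and the whole central interval shows that the conditional probability of $E_\alpha$ is $\pi_\alpha(1+O(\theta^L))$. Thus $\Sigma_3\le\varepsilon_n$.

For $\Sigma_2$ we may assume $L\le L'$. There are at most $CLe^{\kappa L}$ indices of level $L$. The pairs with $L'>L^{3/2}$ therefore contribute at most

$$C\sum_{L\ge n}Le^{\kappa L}\sum_{L'>L^{3/2}}L'\theta^{L'}\le\varepsilon_n.$$

Now let $L'\le L^{3/2}$. Distinct events with the same direction and position are disjoint. For any other pair that can occur together, the goodness of $x_1^{L'}$ forces the two copies to overlap in fewer than $\lceil\sqrt{L'}\rceil$ sites. At least $L'/2$ consecutive sites of the second copy then lie on one side of the first. By (2) and (4), the intersection has measure at most $Cp_L\theta^{L'/2}$ or $C\bar p_L\theta^{L'/2}$, according to the direction of $\alpha$. These pairs contribute at most $C\sum_{n\le L\le L'}LL'\theta^{L'/2}\le\varepsilon_n$.

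To each $\alpha$ corresponds a cell $(s-1,s]\times\{z\in C_L:z_{1-\ell}^0=u\}$ for $\Pi$, or $(s-1,s]\times C_L$ for $\bar\Pi$. By proposition 2.2 we can couple $y$ with the model so that, with probability $1-\varepsilon_n$, every indicator $\mathbf 1_{E_\alpha}$ equals the number of points in its cell.

We have $\mu(C_L)\ge(1-\theta)p_L$, and likewise for $\bar\mu$. So, except with probability $2\sum_{L\ge n}e^{-(1-\theta)L}$, every level has an occupied cell in each direction. Since $L/p_L$ and $L/\bar p_L$ increase with $L$, the first occurrence of level at least $L$ in each direction is then one of our indices, and it is the same index in $y$ and in the model.

Finally, discard the event that for some $L\ge n$ a copy of $x_L^1$ ends at a site in $[1,L]$. Its probability is at most $\varepsilon_n$. On the remaining event $V_L=\hat V_L$ for all $L$. □

## 3. Estimators of the entropy production

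For independent trajectories $\omega,\omega'$ with law $\mu$, put

$$\tau_n=\tau_{\omega_1^n}(\omega),\quad\tau_n^r=\tau_{\omega_n^1}(\omega),\quad w_n=\tau_{\omega_1^n}(\omega'),\quad w_n^r=\tau_{\omega_n^1}(\omega').$$

Each of these sequences becomes non-decreasing when $n$ is added to its $n$th term. The hitting-time and waiting-time estimators are

$$\dot{\mathcal S}_n^\tau=\log\frac{\tau_n^r}{\tau_n},\qquad\dot{\mathcal S}_n^{\mathrm w}=\log\frac{w_n^r}{w_n}.$$

By [5, theorem 1], almost surely, for all large $n$,

$$|\dot{\mathcal S}_n^\tau-\dot{\mathbf S}_n|\le C\log n,\qquad|\dot{\mathcal S}_n^{\mathrm w}-\dot{\mathbf S}_n|\le C\log n.\tag{7}$$

From now on the model is taken with $x=\omega$. Proposition 2.3 describes the waiting times for all lengths at once. For $V_L:=V_L(\omega,\omega)$ it gives a description on a limited range.

**Proposition 3.1.** *Let $n\le M\le T<\infty$. The total variation distance between the conditional law of $(V_L)_{n\le L\le M}$ given $\mathcal F_T$ and the law of $(\hat V_L)_{n\le L\le M}$ under $\mathbb P_\omega$ has mean at most*

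$$\varepsilon_n+\int\min\{1,CT(p_n+\bar p_n)\}\,d\mu\ \le\ \varepsilon_n+2CT\theta^n.$$

**Proof.** For $L\ge2$, if $\min(\tau_L,\tau_L^r)<L$ then $\omega_1^{2L}$ is not good. By (2) and (4), given $\omega_1^n$, the probability that $\tau_L$ or $\tau_L^r$ lies in $[L,T]$ is at most $CT\theta^{L-n}(p_n+\bar p_n)$. Summing over $L\ge n$ and using (6), we see that all the times exceed $T$ up to the stated error.

In that case $V_L$ is $V_L(\omega,\sigma^T\omega)$ with $T$ added to both times. Apply proposition 2.3 to $\sigma^T\omega$, conditionally on $\mathcal F_T$. In the model, adding $T$ to the times has the same law as deleting the points before time $T$. This changes the outcome with probability at most $T(p_n+\bar p_n)$. □

**Remark 3.1.** Let $h$ be the entropy of $\mu$. Almost surely $-\frac1n\log p_n\to h$ and $-\frac1n\log\bar p_n\to h+\mathscr H$. For $0<\beta<h$, propositions 2.3 and 3.1 thus show that the laws of $(\dot{\mathcal S}_L^\tau)$ and $(\dot{\mathcal S}_L^{\mathrm w})$ on the range $n\le L\le e^{\beta n}$ are asymptotically indistinguishable. The difference established below involves lengths that are exponentially far apart.

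## 4. Recovery of the entropy production

Our first theorem concerns the hitting-time estimator. A *tail function* of a sequence is a Borel function whose value is unaffected by changing finitely many terms.

**Theorem 4.1.** *There are tail functions $\Psi_k,\bar\Psi_k$, $k\ge1$, with the following property. For every finite alphabet and every Gibbs measure $\mu$ with a Hölder potential on the full shift, $\mu$-almost surely,*

$$\Psi_k\big((\dot{\mathcal S}_n^\tau)_{n\ge1}\big)=\mu(\omega_1^k),\qquad\bar\Psi_k\big((\dot{\mathcal S}_n^\tau)_{n\ge1}\big)=\mu(\omega_k^1)\qquad\text{for all }k.$$

*In particular, $\dot{\mathbf S}_k(\omega)=\log(\Psi_k/\bar\Psi_k)$ for all $k$.*

**Remark 4.1.** The functions are explicit, but they involve limits over the infinite sequence. The theorem describes the information that the estimator contains. It does not provide a practical finite-sample procedure.

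The return times alone already carry much of this information.

**Theorem 4.2.** *Let $\mu$ be as in theorem 4.1.*

1. *For every $k$, $\mu(\omega_1^k)$ is almost surely equal to a tail function of $(\tau_n)$ that does not depend on $\mu$. If $\mu$ is Bernoulli, then (1) holds.*
2. *Suppose that $\mu(ua)\ne\mu(ub)$ for all words $u$, including the empty one, and all symbols $a\ne b$. Then $\omega_1^\infty$ is almost surely equal to a tail function of $(\tau_n)$, depending on $\mu$. The assumption holds on a dense $G_\delta$ subset of the space of Hölder potentials of any given exponent.*
3. *The tail σ-field of $(\tau_n)$ is trivial if and only if $\mu$ is the uniform Bernoulli measure.*

For waiting times, recovery is impossible even if both times are given and the measure is known.

**Theorem 4.3.** *Let $\mu$ be a stationary Markov measure of finite order with positive transition probabilities, and let $W=(w_L,w_L^r)_{L\ge1}$. No measurable function of $W$ equals $\omega_1^\infty$ with positive probability. If moreover $\mu\ne\bar\mu$, there is $c_0>0$ such that, uniformly over all sequences $(F_n)$ of measurable functions,*

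$$\mu\times\mu\Big\{\max_{N\le n\le2N}|F_n(W)-\dot{\mathbf S}_n(\omega)|\le c_0\log N\Big\}\le\varepsilon_N.$$

*Consequently, $\limsup_n|F_n(W)-\dot{\mathbf S}_n|/\log n\ge c_0$ almost surely.*

**Remark 4.2.** By (7), the order $\log n$ is optimal. Theorem 4.3 excludes an analogue of theorem 4.1 for waiting times. Its proof uses the Markov property, and we do not know whether it extends to every Hölder potential.

**Proof of theorem 4.1.** We begin by defining the functions. Write $\exp\dot{\mathcal S}_n^\tau=a_n/b_n$ in lowest terms and put

$$t_n=\Big(\frac{a_n}{b_n}-\frac{a_{n+1}}{b_{n+1}}\Big)^{-1}.$$

Let $\mathcal N$ be the set of $n$ for which $|\dot{\mathcal S}_{n+1}^\tau-\dot{\mathcal S}_n^\tau|<1/n$ and $t_n$ is an integer not smaller than $n$. For fixed integers $-m\le i\le k<m$ and for $t>m$, set

$$\Xi_t=\Big(\frac{a_{t+k}}{a_{t+i}},\ \frac{a_{t+m}}{a_{t+k}},\ \frac{b_{t+m}}{b_{t+i}}\Big)\in(0,\infty)^3.$$

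Let $R$ be the set of $(\rho_1,\rho_2,\rho_3)$ with $\rho_1$ rational and $\rho_2,\rho_3$ irrational. Define

$$Q=\lim_{N\to\infty}\frac1N\sum_{n\in\mathcal N,\ m<n\le N}\delta_{\Xi_{t_n}},\qquad I(i,k,m)=\lim_{z\uparrow1}(1-z)^2\int_R\rho_3^z\,dQ,$$

where the first limit is weak, and then

$$\Psi_k=\lim_{m\to\infty}\frac{I(k,k,m)}{I(0,0,m)},\qquad\bar\Psi_k=\lim_{m\to\infty}\frac{I(-m,k,m)}{I(0,0,m)}.$$

We assign the value $1$ whenever one of these operations is undefined. Since $t_n\ge n$ on $\mathcal N$, these are tail functions. By proposition 2.1, it suffices to prove that almost surely $I$ is a positive constant multiple of $J_\omega$.

Let

$$\chi_n=\mathbf 1\{\tau_{n+1}=\tau_n,\ \tau_{n+1}^r=\tau_n^r-1\},\qquad\gamma=\int G_{0,1}\bar G_{0,1}\,d\mu>0.$$

If $\chi_n=1$ then $t_n=\tau_n$. The first lemma shows that $\mathcal N$ identifies these indices, and describes the trajectory around the corresponding returns.

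**Lemma 4.1.** *Almost surely, $\mathcal N$ and $\{n:\chi_n=1\}$ differ by a set of density zero, and weakly*

$$\frac1N\sum_{n\le N}\delta_{\sigma^{\tau_n}\omega}\to\nu_\omega,\qquad\frac1N\sum_{n\le N}\chi_n\,\delta_{\sigma^{\tau_n}\omega}\to\gamma\,\nu_\omega.$$

**Proof.** Let $f_n$ be any $[0,1]$-valued function of $(V_n,V_{n+1})$. We first show that

$$\frac1N\sum_{n\le N}\big(f_n-\mathbb E_\omega\hat f_n\big)\to0\quad\text{almost surely.}\tag{8}$$

In the model, let $n'\ge n+2$ and delete all points with marks in $[\omega_1^{n'}]$. This changes $\hat f_n$ with probability at most $4\theta^{n'-n-1}$, and the modified variable is independent of $\hat f_{n'}$. So a sum of at most $N$ of the $\hat f_n$ has variance at most $CN$.

Apply proposition 3.1 to the lengths between $\sqrt N$ and $N+1$, with $T=N+1$, and bound the first $\sqrt N$ terms trivially. The average in (8) then has second moment $O(1/N)$. The Borel–Cantelli lemma gives convergence along the squares, which suffices because the terms are bounded.

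It remains to compute expectations in the model. With probability $1-o(1)$ we have $X_n,\bar X_n\ge n^3$, and then the increment of the estimator is

$$\log(\bar X_{n+1}/\bar X_n)-\log(X_{n+1}/X_n)+O(n^{-2}).$$

Let $n$ be large. If neither chain jumps, then $\chi_n=1$ and $n\in\mathcal N$. If at least one jumps, either of these conditions forces the two logarithms to differ by less than $2/n$. This has probability $O(1/n)$, by independence and the density bound following (5). Applying (8) to $f_n=|\chi_n-\mathbf 1_{\mathcal N}(n)|$ proves the first assertion.

The same argument shows that $\hat\chi_n=\mathbf 1\{Z_n,\bar Z_n\in[\omega_1^{n+1}]\}$ with probability $1-o(1)$. For $u\in A^\ell$, therefore,

$$\begin{aligned}\mathbb P_\omega\{\hat\chi_n=1,\ (Z_n)_{1-\ell}^0=u\}&=\frac{\mu(u\omega_1^{n+1})}{p_n}\,\frac{\bar p_{n+1}}{\bar p_n}+o(1)\\&=\nu_\omega\{x_{1-\ell}^0=u\}\,(G_{0,1}\bar G_{0,1})(\sigma^n\omega)+o(1).\end{aligned}$$

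Without the condition $\hat\chi_n=1$, the probability tends to $\nu_\omega\{x_{1-\ell}^0=u\}$. Now use (8), the ergodic theorem and the fact that $\sigma^{\tau_n}\omega\in[\omega_1^n]$. They give both limits on every cylinder. □

The next lemma is the central step. It is a law of large numbers along word lengths that are themselves return times. For fixed $m$ and $t>m$, put $Y_t=(\tau_{t+j},\tau_{t+j}^r)_{|j|\le m}$. By (6), almost surely $\tau_n\ge n$ for all large $n$, and we omit the finitely many undefined terms below.

**Lemma 4.2.** *Let $f$ be bounded. Suppose that $\Phi:\Omega\to\mathbb R$ is continuous and that $\mathbb E_\omega f(\hat Y_t)-\Phi(\sigma^t\omega)\to0$ as $t\to\infty$, for every $\omega$. Then almost surely*

$$\frac1N\sum_{n\le N}f(Y_{\tau_n})\to\int\Phi\,d\nu_\omega,\qquad\frac1N\sum_{n\le N}\chi_nf(Y_{\tau_n})\to\gamma\int\Phi\,d\nu_\omega.$$

**Proof.** We prove the second limit. The first is obtained by replacing $\chi_n$ with $1$. Assume $0\le f\le1$ and put $\xi_t=f(Y_t)-\mathbb E_\omega f(\hat Y_t)$. By lemma 4.1, it suffices to show that the averages of $\chi_n\xi_{\tau_n}$ tend to zero.

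Set $T_t=\lfloor\theta^{-t/2}\rfloor$ and $T_t'=\lceil e^{2\kappa t}\rceil$, so that $t+m\le T_t\le T_t'$ for large $t$. Let $H_t$ be the event that all entries of $Y_t$ are at most $T_t'-t-m$. Proposition 3.1 and (2) give

$$\int\big|\mathbb E_\mu(\xi_t\mid\mathcal F_{T_t})\big|\,d\mu\le\varepsilon_t,\qquad\mu(H_t^c)\le\varepsilon_t.$$

For large $t$ define

$$\xi_t'=\xi_t\mathbf 1_{H_t}-\mathbb E_\mu(\xi_t\mathbf 1_{H_t}\mid\mathcal F_{T_t}),$$

and put $\xi_t'=0$ otherwise. This variable is bounded by $2$, is $\mathcal F_{T_t'}$-measurable, and has conditional mean zero given $\mathcal F_{T_t}$. Also $\sum_t\int|\xi_t-\xi_t'|\,d\mu<\infty$, so $\xi_t-\xi_t'\to0$ almost surely. We may thus replace $\xi$ with $\xi'$.

For $n<n'$, let $D$ be the event

$$T'_{\tau_n}\le T_{\tau_{n'}}\quad\text{and}\quad\max(\tau_{n'+1},\tau^r_{n'+1})+n'+1\le T_{\tau_{n'}}.$$

For each $t$, the variable $\mathbf 1_D\mathbf 1\{\tau_{n'}=t\}\chi_n\chi_{n'}\xi'_{\tau_n}$ is $\mathcal F_{T_t}$-measurable. Indeed, the second condition lets one read all $\tau_L,\tau_L^r$ with $L\le n'+1$ from $\omega_1^{T_t}$, and the first does the same for $\xi'_{\tau_n}$. Its product with $\xi_t'$ therefore has mean zero. Summing over $t$ gives

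$$\Big|\int\chi_n\xi'_{\tau_n}\,\chi_{n'}\xi'_{\tau_{n'}}\,d\mu\Big|\le4\mu(D^c).\tag{9}$$

Suppose now that $n\ge\sqrt N$ and $n+\sqrt N\le n'\le N$, with $N$ large. In the model, $D$ holds as soon as

$$X_n\ge N^2,\qquad X_{n'}\ge NX_n,\qquad\max(X_{N+1},\bar X_{N+1})\le e^{2\kappa N}.$$

By (2) and (5), this fails with probability at most $\varepsilon_N$. Proposition 3.1 with $M=T=N+1$ gives $\mu(D^c)\le\varepsilon_N$.

Only $O(N^{3/2})$ pairs $n\le n'\le N$ are not of this form. By (9), the average $\frac1N\sum_{n\le N}\chi_n\xi'_{\tau_n}$ has second moment $O(N^{-1/2})$. It tends to zero almost surely along the fourth powers, and hence along all $N$. □

We apply this to $\Xi_t$, which is a function of $Y_t$. The last lemma accounts for the common factors lost in forming the ratio $\tau_n^r/\tau_n$. Here $\zeta$ is the Riemann zeta function.

**Lemma 4.3.** *There are probability measures $Q_x$ on $(0,\infty)^3$, weakly continuous in $x\in\Omega$, such that $\mathbb E_\omega F(\hat\Xi_t)-\int F\,dQ_{\sigma^t\omega}\to0$ for every $\omega$ and every bounded continuous $F$. For $0<z<1$ and $\lambda=G_{i,m}(x)^{-1}-1$,*

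$$\int_R\rho_3^z\,dQ_x=\frac{\zeta(2-z)\zeta(2+z)}{\zeta(2)^2}\,\bar G_{i,k}(x)\big(1-\bar G_{k,m}(x)\big)\int_1^\infty\frac{\lambda\rho^z\,d\rho}{(\lambda+\rho)^2}.\tag{10}$$

**Proof.** Let $(X_j^*)$ and $(\bar X_j^*)$, $i\le j\le m$, be independent chains as in section 2.3, with rates $G_{i,j}(x)$ and $\bar G_{i,j}(x)$. To each distinct value of either chain attach an independent Haar-distributed profinite integer, that is, a consistent family of uniform residues. Let $U_j$ and $\bar U_j$ be the labels of $X_j^*$ and $\bar X_j^*$, and put $d_j=\gcd(U_j,\bar U_j-j)$. By the Euler product, $d_j$ has the classical law $P\{d_j=d\}=d^{-2}/\zeta(2)$. Define $Q_x$ as the law of

$$\Big(\frac{\bar X_k^*\,d_i}{\bar X_i^*\,d_k},\ \frac{\bar X_m^*\,d_k}{\bar X_k^*\,d_m},\ \frac{X_m^*\,d_i}{X_i^*\,d_m}\Big).$$

The law of the chains is continuous in the rates for the total variation distance, so $Q_x$ is continuous in $x$.

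By compactness, it suffices to prove convergence along sequences $t\to\infty$ for which $\sigma^t\omega\to x$. Then $(p_{t+i}X_{t+j},\bar p_{t+i}\bar X_{t+j})_j$ converges in total variation to $(X_j^*,\bar X_j^*)_j$. On each pattern of ties, the distinct limiting values have a joint density. Approximate that density in $L^1$ by step functions on boxes. Since $p_{t+i},\bar p_{t+i}\to0$, it follows that the residues of the distinct rounded times, modulo any fixed integer, become uniform and independent of each other and of the rescaled times. Subtracting $t$ from the backward times does not affect this.

The variable $\lceil X_L\rceil$ is geometric. So is $\lceil\bar X_L\rceil-L$ conditioned on being positive, an event whose probability tends to one. A geometric variable is divisible by $d$ with probability at most $1/d$. The greatest common divisor of the two therefore exceeds $d_*$ with probability at most $\sum_{d>d_*}d^{-2}$. Outside this event it is determined by the residues modulo $d_*!$. Letting $d_*\to\infty$ proves the convergence to $Q_x$.

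The ratio of two distinct values of a chain is almost surely irrational. So $R$ corresponds to the event

$$\bar X_i^*=\bar X_k^*<\bar X_m^*,\qquad X_i^*<X_m^*.$$

The condition on $\bar X^*$ has probability $\bar G_{i,k}(1-\bar G_{k,m})$. On this event $d_i$ and $d_m$ are built from four different labels, so they are independent of each other and of the times. The mean of $(d_i/d_m)^z$ is then the quotient of zeta values in (10). The remaining integral comes from (5). □

We can now conclude. Apply lemmas 4.2 and 4.3 to a countable convergence-determining family of functions $F$. By lemma 4.1, the sums over $\{n:\chi_n=1\}$ may be replaced with sums over $\mathcal N$. Thus almost surely $Q$ exists and equals $\gamma\int Q_x\,d\nu_\omega(x)$.

As $z\uparrow1$ we have $(1-z)\zeta(2-z)\to1$. The last integral in (10), multiplied by $1-z$, is at most $\lambda$ and tends to $\lambda$. By dominated convergence,

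$$I(i,k,m)=\frac{\gamma\,\zeta(3)}{\zeta(2)^2}\,J_\omega(i,k,m).$$

This holds almost surely for all triples at once, and proposition 2.1 completes the proof. □

**Proof of theorem 4.2.** *Part 1.* Let $0\le k<m$, let $\rho\ge1$ be an integer, and put $\lambda=G_{k,m}^{-1}-1$. Apply lemma 4.2 to $f(Y_t)=\mathbf 1\{\tau_{t+m}>\rho\,\tau_{t+k}\}$. Rounding changes the probability in (5) by $o(1)$, by the density bound. Hence almost surely

$$\lim_{N\to\infty}\frac1N\#\{n\le N:\ \tau_n\ge n,\ \tau_{\tau_n+m}>\rho\,\tau_{\tau_n+k}\}=\int\frac{\lambda}{\lambda+\rho}\,d\nu_\omega.$$

The left side is a tail function of $(\tau_n)$. Multiplying by $\rho$ and letting $\rho\to\infty$ recovers $\int\lambda\,d\nu_\omega$. This is $(1+o(1))J_\omega(k,k,m)$ as $m\to\infty$, so proposition 2.1 recovers $\mu(\omega_1^k)$. For a Bernoulli measure, with $\rho=1$ and $m=k+1$, the right side is $1-\mu(\omega_{k+1})$. This gives (1).

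*Part 2.* Under the assumption, $\omega_1^{k-1}$ and $\mu(\omega_1^k)$ determine $\omega_k$. The first claim follows from part 1 by induction. For fixed $u,a,b$, the difference $\mu(ua)-\mu(ub)$ is a real-analytic function of the potential [14]. It is non-zero for a Bernoulli measure with distinct weights, and hence on an open dense set. Baire's theorem gives the second claim.

*Part 3.* If the tail is trivial, then by part 1 each $\mu(\omega_1^k)$ is almost surely constant. Since $\mu$ has full support, it is uniform.

Conversely, let $\mu$ be uniform. The variables $\eta_L=\tau_L+L$ are increasing stopping times, and $\omega_1^{L+1}$ is $\mathcal F_{\eta_L}$-measurable. The increment $\tau_{L+1}-\tau_L$ is zero if $\omega_{\eta_L+1}=\omega_{L+1}$. Otherwise it equals

$$L+1+\tau_{\omega_1^{L+1}}(\sigma^{\eta_L+1}\omega),$$

unless it lies in $[1,L+1]$. By proposition 3.1, this exception has probability at most $\varepsilon_L$.

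The symbols after $\eta_L$ are independent of $\mathcal F_{\eta_L}$, and the law of the model times does not depend on $\omega$. By proposition 2.3 and (6), the conditional law of the increment given $\mathcal F_{\eta_L}$ is within $\varepsilon_L$ of a deterministic law, in mean total variation. By proposition 3.1 the same holds for $\tau_n$ given $\mathcal F_n$, with error $\varepsilon_n$.

Adding the errors, the law of $(\tau_L)_{L\ge n}$ given $\mathcal F_n$ is within $\varepsilon_n$ of a deterministic law, in mean. For a tail event $E$, the variable $\mu(E\mid\mathcal F_n)$ is thus asymptotically constant in $L^1$. It also converges to $\mathbf 1_E$, so $\mu(E)\in\{0,1\}$. □

**Proof of theorem 4.3.** We first pass to the model. Take $n=\lfloor\sqrt N\rfloor$ and $T=\lfloor\exp(N^{2/3})\rfloor$. Let $W'$ be the sequence of waiting times of the pair $(\omega,\sigma^T\omega')$ for the lengths $L\ge n$. Outside an event of probability $\varepsilon_N$, the following hold:

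- $\max(w_n,w_n^r)+n\le T$;
- for all $L\ge n$ and $T-L<s\le T$, the point $\sigma^s\omega'$ lies in neither $[\omega_1^L]$ nor $[\omega_L^1]$;
- $\min(w_L,w_L^r)>T$ for all $L>N$.

The first follows from proposition 2.3, (2) and (6). The other two are union bounds using (2).

On this event, each waiting time is either found by searching the first $T$ symbols of $\omega'$ for a prefix of $\omega_1^N$ or its reversal, or equals $T$ plus the corresponding entry of $W'$. So $W$ is a fixed function of $\omega_1^N$, $(\omega')_1^T$ and $W'$. By proposition 2.3 with $M=\infty$, we may replace $W'$ by its model version at a cost of $\varepsilon_N$. It therefore suffices to consider rules that depend on $\omega_1^N$, on $\mathbf X=(X_L,\bar X_L)_{L\ge1}$ and on independent randomness.

Next we construct two interchangeable words. Let $q\ge1$ be an order for the chain, let $0$ be a symbol, and put $o=0^q$. For all words $a,b$,

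$$\mu(aob)=\mu(ao)\,\mu(ob)/\mu(o),\tag{11}$$

and the same holds for $\bar\mu$. Choose a word $g$ that ends with $o$ and contains a symbol other than $0$. If $\mu\ne\bar\mu$, we also require

$$\Delta:=\log\frac{\mu(og)}{\bar\mu(og)}>0.$$

This is possible because $\mathscr H>0$ makes $\log(\mu(a)/\bar\mu(a))$ unbounded above, while by (2) adding $o$ at both ends of $a$ changes it by a bounded amount. Set

$$u=o\,g^j\,0^{j|g|},\qquad v=o\,0^{j|g|}\,g^j,\qquad j=\lfloor\delta\log N\rfloor,\qquad\delta=\frac1{12\kappa|g|}.$$

For large $N$ these words are distinct. By (11), for all words $a,b$,

$$\mu(aub)=\mu(avb),\qquad\bar\mu(aub)=\bar\mu(avb).\tag{12}$$

After a word ending with $o$, appending $g$ increases the entropy production by $\Delta$, and appending $0$ leaves it unchanged. So replacing $u$ with $v$ changes the entropy production by $j\Delta$ at the $(q+j|g|)$th site of the block, which we call its centre. By (12), it changes nothing at the last site of the block or outside it.

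Cut $(N,2N]$ into consecutive blocks $(L,L+|u|]$, discarding any remainder. Call such a block *hidden* if $\omega$ reads $u$ or $v$ on it and

$$X_{L+|u|}=X_L,\qquad\bar X_{L+|u|}=\bar X_L.$$

Given the symbols and the two chains up to index $L$, the block is hidden with probability at least $e^{-3\kappa|u|}\ge cN^{-1/2}$, by (2). There are at least $cN/\log N$ blocks. Comparison with a binomial variable shows that at least $N^{1/3}$ of them are hidden, with probability $1-\varepsilon_N$.

Now exchange $u$ and $v$ in one block. By (12), this preserves $\mu$ and alters the rates of the two chains only at indices strictly inside the block. The transitions outside the block are therefore unchanged. So are the probabilities $p_{L+|u|}/p_L$ and $\bar p_{L+|u|}/\bar p_L$ of crossing it without a jump. Hence the joint law of $(\omega,\mathbf X)$, restricted to the event that the block is hidden, is invariant under the exchange.

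Condition on $\mathbf X$, on the set of hidden blocks, on the symbols outside them and on the independent randomness. The output of the rule is then fixed, while the contents of the hidden blocks are independent fair choices between $u$ and $v$. The probability of guessing all of them is at most $\varepsilon_N+2^{-N^{1/3}}$. Letting $N\to\infty$ proves the first assertion.

Finally, let $\mu\ne\bar\mu$ and $c_0=\delta\Delta/3$, so that $c_0\log N<j\Delta/2$ for large $N$. At the centre of each hidden block, at most one of the two choices puts the entropy production within $c_0\log N$ of the output. This gives the stated bound, and the Borel–Cantelli lemma gives the almost sure statement. □
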